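# Sound and Optimal Multiplication of Tristate Numbers in O(n) Word Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tristate numbers (tnums) record which bits of a program value are known to be 0, known to be 1, or unknown. The Linux BPF verifier uses them to check programs before they run in the kernel. Vishwanathan, Shachnai, Narayana, and Nagarakatte proved tnum addition optimal, gave a sound multiplication, and asked for a multiplication that is optimal and runs in $O(n)$ time on $n$-bit words. The later algorithm of Edamana, Kurur, and Cheramangalath is usually more precise, but it is still not optimal. We give a tnum multiplication that is sound and optimal at every bitwidth and uses $O(n)$ word operations, counting a word multiplication as one operation. It extends to sums of $r$ products of independent operands in $O(rn)$ word operations. For three factors, deciding whether one trit of the optimal result is unknown is NP-complete when the bitwidth is part of the input, even if one factor is a constant.

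**Index Terms:** Abstract domains, Known bits, Optimal transformers, Static analysis, eBPF

## I. Introduction

Compilers and sandboxes use static analysis to establish facts that hold in every execution of a program. The Linux BPF verifier, for example, admits a program only after proving that its memory accesses stay in bounds. Each arithmetic operator in such an analyzer faces three demands.

- *Soundness:* its result must cover every value that can occur, or unsafe code may be admitted.
- *Precision:* it should cover little else, or safe code may be refused.
- *Speed:* it cannot afford to enumerate the values of its operands.

One of the verifier's domains is that of *tnums*, which are strings over $\{0,1,\mu\}$ with $\mu$ marking an unknown bit. An operator on tnums is *optimal* if it is sound and outputs $\mu$ only where the concrete result really can be both 0 and 1.

Vishwanathan et al. [1] proved that the kernel's addition and subtraction are optimal. They also proved the soundness of a new $O(n)$ multiplication, and left open the design of an optimal one with that running time. Edamana et al. [2] improved its precision on most of the inputs they tested, and their algorithm entered Linux 6.18. In their exhaustive experiment on 8-bit operands it is optimal on 76.08% of the inputs, against 21.82% for the algorithm of [1]. We know of no earlier optimal algorithm that runs in time polynomial in $n$.

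The remaining loss can be almost total. If $x$ and $y$ each lie in $\{-1,-3\}$, the tnum $1\cdots1\mu1$, then $xy$ is 1, 3, or 9. Only two bits of the product vary, yet both algorithms report $n-1$ unknown bits (§IV).

This paper answers the question of [1] (§III). We give an algorithm, `opt_mul`, that is sound and optimal for every $n$ and uses $O(n)$ word operations, multiplications included (Theorem 7). As in [1], [2], the operands range over their tnums independently. Under the same convention, we obtain optimal operators for sums of $r$ products in $O(rn)$ operations (Theorem 9) and for sums of $r$ tnums in $O(r)$ operations (Theorem 10). The latter answers another question of [1]. Finally, unless P = NP, no optimal operator for three factors runs in time polynomial in $n$ (Theorem 11). Complete proofs are in §VII.

## II. Background

### A. Primer on Abstract Interpretation

In abstract interpretation [3], an abstract value $a$ stands for a set $\gamma(a)$ of concrete values, and $\alpha(C)$ is the least abstract value that covers a set $C$. An abstract operator $g$ is *sound* for a binary operation $f$ if $f(\gamma(a),\gamma(b))\subseteq\gamma(g(a,b))$ for all $a,b$. It is *optimal* if

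$$g(a,b)=\alpha\big(\{f(x,y) : x\in\gamma(a),\ y\in\gamma(b)\}\big).$$

Other arities are treated in the same way. The optimal operator is sound, and on every input it is at least as precise as every other sound operator.

### B. The Tnum Abstract Domain

***Words and tnums.*** A *word* is an integer in $[0,2^n)$. Bit $i$ of a word $x$ is written $x_i$, or `x[i]` in code. We write $u\subseteq m$ if every bit set in $u$ is set in $m$.

A tnum $P$ is a pair of words $(P.v,P.m)$ with no set bit in common. Its trit $P[i]$ is $\mu$ if bit $i$ of $P.m$ is set, and is bit $i$ of $P.v$ otherwise. Thus

$$\gamma(P)=\{P.v+u : u\subseteq P.m\}.$$

We leave out the empty abstract value, on which all our operators are trivial. For a non-empty set $C$ of words, trit $k$ of $\alpha(C)$ is the common value of bit $k$ on $C$ if there is one, and $\mu$ otherwise. An optimal operator must therefore decide, for each $k$, whether bit $k$ of the result is constant.

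***Cost model.*** A *word operation* is an addition, subtraction, or multiplication modulo $2^n$, a shift, a comparison, or a bitwise operation. This is the instruction set used in [1]. We also add and compare signed integers of $n+O(1)$ bits, at a cost of $O(1)$ word operations each.

***Challenges.*** The proof of optimality for addition in [1] compares the additions with the fewest and the most carries. For multiplication, one unknown input bit occurs in many partial products, and it influences an output bit both directly and through carries. Storing an intermediate sum as a tnum discards these correlations. Our algorithm never forms such a tnum.

## III. Soundness and Optimality of Tnum Multiplication

### A. Sound and Optimal Multiplication of Two Tnums

Fix tnums $P,Q$ and a position $0\le k<n$. Let $D=\gamma(P)\times\gamma(Q)$.

**Definition 1. Lifted product.** For words $x,y$, define the integer

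$$F_k(x,y)=\sum_{i+j<k}x_iy_j2^{i+j}\;-\;2^k\sum_{i+j=k}x_iy_j .$$

The *spread* at $k$ is $\max_D F_k-\min_D F_k$.

This is long multiplication cut off above column $k$, with column $k$ given a negative sign. Since $F_k(x,y)\equiv xy \pmod{2^{k+1}}$,

$$\text{bit } k \text{ of } xy \;=\; \lfloor F_k(x,y)/2^k\rfloor \bmod 2. \tag{1}$$

***An example.*** Let $n=4$ and $P=Q=11\mu1$.

| $(x_1,y_1)$ | $xy \bmod 16$ | $F_2$ | $F_3$ |
|---|---|---|---|
| $(0,0)$ | 1001 | $-7$ | $-7$ |
| $(0,1)$ or $(1,0)$ | 0011 | $-5$ | $-13$ |
| $(1,1)$ | 0001 | $-7$ | $-15$ |

All values of $F_2$ lie in the block $[-8,-4)$, and bit 2 is constant. The values of $F_3$ lie on both sides of $-8$, and bit 3 varies.

***Key proof techniques.*** We first reduce the constancy of bit $k$ to the minimum and maximum of $F_k$. We then show that, if the bit is constant, these extremes occur among four explicit inputs. Last, a single $O(n)$ precomputation lets us evaluate those inputs in $O(1)$ operations per position.

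Let $s_j(y)=\sum_{l<j}y_l2^l-y_j2^j$ be the two's-complement value of bits $0,\dots,j$ of $y$. Then

$$F_k(x,y)=\sum_{i\le k}x_i\,2^i s_{k-i}(y),\qquad F_k(x,y)=F_k(y,x). \tag{2}$$

For $0\le i\le k$, call $x_i$ and $y_{k-i}$ *partners*. The following is immediate from (2).

**Observation 2.** Raising a bit of $x$ or $y$ from 0 to 1 leaves $F_k$ unchanged if its position exceeds $k$. Otherwise it adds a number in $[0,2^k)$ if its partner is 0, and a number in $[-2^k,0)$ if its partner is 1.

The negative sign in Definition 1 is what bounds each step by $2^k$. A function with such steps cannot jump over a block of length $2^k$.

**Lemma 3. Single block lemma.** Let $G$ be an integer function on a product of concretizations of tnums. Suppose that flipping one unknown bit always changes $G$ by at most $2^k$ in absolute value. Then $\lfloor G/2^k\rfloor \bmod 2$ is constant if and only if

$$\lfloor \min G/2^k\rfloor=\lfloor \max G/2^k\rfloor.$$

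In particular, it is not constant if $\max G-\min G\ge2^k$.

By Observation 2, $F_k$ is monotone on $D$ in each unknown bit whose partner is known. The remaining case is a *collision*: an index $i\le k$ with $P[i]=Q[k-i]=\mu$.

**Lemma 4. Two collisions lemma.** If there are at least two collisions, the spread at $k$ is at least $2^k$.

So we need the extremes only when there is at most one collision. Sort the unknown positions $i\le k$ of each operand by the trit of their partner, and record the six resulting sets as words:

| Unknown positions of | Partner is 1 | Partner is 0 | Partner is $\mu$ |
|---|---|---|---|
| $P$ | $u_{lo}$ | $u_{hi}$ | $e$ |
| $Q$ | $t_{lo}$ | $t_{hi}$ | $f$ |

For $u\subseteq P.m$ and $t\subseteq Q.m$, put

$$\Delta(u,t)=F_k(P.v+u,\,Q.v+t)-F_k(P.v,Q.v).$$

**Lemma 5. Four points lemma.** If there is at most one collision, then

$$\min\Delta=\min\{\Delta(u_{lo},t_{lo}),\ \Delta(u_{lo}+e,\,t_{lo}+f)\},$$

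$$\max\Delta=\max\{\Delta(u_{hi}+e,\,t_{hi}),\ \Delta(u_{hi},\,t_{hi}+f)\}.$$

In words, $F_k$ is smallest when unknown bits agree with their partners and largest when they disagree. Evaluating (2) directly at these points already gives an optimal algorithm with $O(n^2)$ operations.

***Evaluation in constant time.*** A machine multiplication gives $F_k$ only modulo $2^{k+1}$, which is not enough. For $P=\mu\mu$, $Q=11$, and $k=1$, the extremes occur at $x=0$ and $x=3$. Both products have bit 1 clear, but the product for $x=1$ has it set.

We recover the exact value using Booth's recoding [4]. Set $y_{-1}=0$. Let the words $y^+$ and $y^-$ mark the positions $j$ at which $y_{j-1}-y_j$ is $+1$ and $-1$, respectively. The routine `lift` in Listing 1 splits each of these words into its even and odd positions, and multiplies by the four pieces separately. This is exact provided that none of the four products carries out of column $k$. The routine `screen` tests a sufficient condition for this, at all positions at once.

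*Listing 1. Auxiliary routines. `EVEN` and `ODD` are the masks of the even and odd positions. The variable `val` is a signed integer and does not wrap.*

```
def carries(a, b):
    s := 0; c := 0
    for i in range(0, n):
        if a[i] == 1:
            t := b << i
            s2 := s + t
            c := c | (s & t) | ((s | t) & ~s2)    # carry-out bits
            s := s2
    return c

def screen(m, tnum Q):
    w := Q.v | Q.m
    Qplus  := (w << 1) & ~Q.v
    Qminus := w & ~(Q.v << 1)
    c := 0
    for E in (EVEN, ODD):
        c := c | carries(m, Qplus & E) | carries(m, Qminus & E)
    return c

def lift(u, y, k):
    yplus  := (y << 1) & ~y
    yminus := y & ~(y << 1)
    val := 0
    for E in (EVEN, ODD):
        val := val + ((u * (yplus  & E)) mod 2^(k+1))
        val := val - ((u * (yminus & E)) mod 2^(k+1))
    return val
```

**Lemma 6. Screening lemma.**

1. If bit $k$ of `screen(P.m, Q)` is 1, the spread at $k$ is at least $2^k$.
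2. If it is 0, then `lift(u, y, k)` equals $F_k(u,y)$ for all $u\subseteq P.m$ and $y\in\gamma(Q)$.

Hence screening loses no precision: wherever the fast evaluation might fail, the output bit varies anyway. Listing 2 puts the pieces together.

*Listing 2. Optimal tnum multiplication. The values `delta`, `lo`, `hi` and the sums in the last test are signed integers and do not wrap.*

```
def opt_mul(tnum P, tnum Q):
    z := P.v * Q.v
    eta := screen(P.m, Q) | screen(Q.m, P)
    A := tnum(0, 0); B := tnum(0, 0)

    for k in range(0, n):
        # A and B hold trits 0..k of P and Q in reverse order
        A := tnum((A.v << 1) | P.v[k], (A.m << 1) | P.m[k])
        B := tnum((B.v << 1) | Q.v[k], (B.m << 1) | Q.m[k])
        e := P.m & B.m; f := Q.m & A.m

        if eta[k] == 1 or (e & (e - 1)) != 0:     # early exit
            eta[k] := 1
            continue

        low := 2^(k+1) - 1
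        ulo := P.m & B.v; uhi := P.m & ~(B.v | B.m) & low
        tlo := Q.m & A.v; thi := Q.m & ~(A.v | A.m) & low
        let delta(u, t) = lift(u, Q.v | t, k) + lift(t, P.v, k)
        lo := min(delta(ulo, tlo), delta(ulo | e, tlo | f))
        hi := max(delta(uhi | e, thi), delta(uhi, thi | f))

        if (z mod 2^k) + lo < 0 or (z mod 2^k) + hi >= 2^k:
            eta[k] := 1

    return tnum(z & ~eta, eta)
```

**Theorem 7. Soundness and optimality of `opt_mul`.** For every $n\ge1$ and all $n$-trit tnums $P,Q$, Listing 2 returns

$$\alpha\big(\{xy \bmod 2^n : x\in\gamma(P),\ y\in\gamma(Q)\}\big)$$

in $O(n)$ word operations, using $O(1)$ words of memory.

**Corollary 8. Full products.** The optimal tnum for the $2n$-bit product, unsigned or two's-complement signed, can be computed in $O(n)$ word operations.

### B. Sums of Products and Sums of Many Tnums

Composing optimal operators can lose precision. For example, adding $00\mu$, $00\mu$, and $001$ from left to right gives $\mu\mu\mu$, although the sum lies in $\{1,2,3\}$. Extremes of lifted products, in contrast, can be added without loss.

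**Theorem 9. Optimal sums of products.** Given tnums $P_1,Q_1,\dots,P_r,Q_r$ and signs $\varepsilon_l\in\{1,-1\}$, the tnum

$$\alpha\Big(\Big\{\sum_{l=1}^r\varepsilon_l\,x^{(l)}y^{(l)} \bmod 2^n : x^{(l)}\in\gamma(P_l),\ y^{(l)}\in\gamma(Q_l)\Big\}\Big)$$

can be computed in $O(rn)$ word operations. Here all $2r$ operands vary independently.

This covers multiply-add and linear combinations with constant coefficients. For plain sums, the minimum and maximum carry argument of [1] extends to a faster formula.

**Theorem 10. Optimal $r$-ary addition.** Given tnums $P_1,\dots,P_r$, let $z^{(0)}=\sum_l P_l.v$ and $z^{(l)}=z^{(l-1)}+P_l.m$, all modulo $2^n$. Let $\eta$ be the bitwise OR of all the words $P_l.m$ and $z^{(l)}\oplus z^{(0)}$. The optimal tnum for the sum of $r$ independent operands has mask $\eta$, and its value is $z^{(0)}$ with the bits of $\eta$ cleared. It can thus be computed in $O(r)$ word operations.

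### C. Hardness for Three Factors

In $F_k$, the coefficient of $x_iy_j$ is fixed by $i+j$ and $k$. A third factor lets us choose these coefficients almost freely, provided that the unknown bits are far apart.

**Theorem 11. Hardness of triple products.** The following problem is NP-complete. Given an $n$-bit word $c$ and $n$-trit tnums $P,Q$, where $n$ is not fixed, decide whether the top trit of

$$\alpha\big(\{cxy \bmod 2^n : x\in\gamma(P),\ y\in\gamma(Q)\}\big)$$

is $\mu$.

## IV. Analytical Evaluation

***Prior algorithms.*** We compare `opt_mul` with four sound operators: those of [1] and [2], the older kernel algorithm, and the algorithm of Regehr and Duongsaa [5]. For the last two we use the versions listed in [1].

### A. Precision of `opt_mul`

By Theorem 7, no sound tnum operator is more precise than `opt_mul` on any input. The gain over the four operators can cover nearly the whole word.

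**Observation 12.** Let $n\ge4$ and $P=Q=1\cdots1\mu1$. Then `opt_mul` returns $0\cdots0\mu0\mu1$, while each of the four prior algorithms returns $\mu$ at all positions $1,\dots,n-1$.

*Proof.* The products are 1, 3, and 9, which gives the first claim. Every trit of both operands is nonzero. So for each $i$, each prior algorithm adds to an accumulator a tnum whose mask contains the operand mask $2$ shifted left by $i$. Tnum addition, and the union used in [2], keep every mask bit of their arguments. Hence the final mask contains bits $1,\dots,n-1$. ∎

On this input `opt_mul` shows that the product is at most 11, while the other results admit $2^n-1$.

### B. Performance of `opt_mul`

The algorithm makes eight calls to `carries` and at most $32n+1$ word multiplications. Its count of word operations has the same order as in [1] and [2], with a larger constant. Those algorithms use at most one multiplication, so the comparison depends on a word multiplication having unit cost. We report no timings, and the proofs here have not been machine-checked.

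## V. Related Work

**Tnum and known-bits arithmetic.** Regehr and Duongsaa [5] gave sound arithmetic operators for a bitwise domain. The closest works are [1], which poses the problem solved here, and [2]. The latter retains some correlation by joining the two outcomes of each unknown multiplier bit, and proves soundness in Rocq. Both papers state that their multiplication is not optimal. Optimal multiplication has also been requested for LLVM's known-bits domain [6].

**Computing best transformers.** Optimal results can be obtained by calls to a solver [7], [8], [9]. These methods are general, but they give no polynomial bound for multiplication. Program synthesis has produced fast, sound known-bits operators without a general guarantee of optimality [10].

**Bit-vector propagation.** Constraint solvers propagate known bits through arithmetic in both directions [11], [12]. Hansen [11] bounds the column sums of adders and multipliers, an idea related to Theorem 10 and to our use of integer extremes. Our results concern the forward direction only. The signed-digit identity behind `lift` is due to Booth [4].

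## VI. Conclusion

The optimal product of two tnums can be computed in $O(n)$ word operations. Each output bit is either shown to vary by a cheap test or decided by the lifted product at four inputs. The method extends to sums of products of independent operands, whereas three factors make the problem NP-hard. Whether $o(n)$ word operations suffice for two factors remains open.

## VII. Supplementary Material

### A. Proofs of the Auxiliary Lemmas

***Proof of Lemma 3.*** Let $h=\lfloor G/2^k\rfloor$. Flipping one unknown bit changes $h$ by at most 1. If the parity of $h$ is constant, such a flip therefore leaves $h$ unchanged. Any two inputs are connected by flips, so $h$ is constant. Conversely, a constant $h$ has constant parity.

Since the floor function is monotone, $h$ is constant exactly when the two floors in the statement agree. They cannot agree if $\max G-\min G\ge2^k$. ∎

***Proof of Lemma 4.*** Let $i\ne i'$ be collisions. Fix all unknown bits except

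$$a=x_i,\quad b=y_{k-i},\quad a'=x_{i'},\quad b'=y_{k-i'}.$$

By Definition 1,

$$F_k=H-2^k(ab+a'b'),$$

where $H$ is a linear combination of $1,a,b,a',b',ab'$, and $a'b$.

Choose $a,a'$ independently and uniformly from $\{0,1\}$, and consider two distributions on $D$. In the first, $(b,b')=(a,a')$. In the second, $(b,b')=(1-a,1-a')$.

Under both distributions each of the four bits has mean $1/2$, and $ab'$ and $a'b$ have mean $1/4$. So $H$ has the same mean under both. The mean of $ab+a'b'$ is 1 under the first and 0 under the second. The two means of $F_k$ thus differ by $2^k$, and both lie between $\min_D F_k$ and $\max_D F_k$. ∎

***Proof of Lemma 5.*** Call a pair of partners *free* if at least one of its bits is unknown. Distinct pairs share no bit. Unknown bits above position $k$ do not affect $F_k$, so we set them to 0.

Start from a minimizer of $F_k$ on $D$. In each free pair whose bits differ, flip one unknown bit. This lowers a bit whose partner is 0, or raises a bit whose partner is 1. By Observation 2, neither move increases $F_k$. We obtain a minimizer in which every free pair agrees.

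Outside the collision, the unknown bits set in this minimizer are exactly $u_{lo}$ and $t_{lo}$. The collision, if there is one, has the value $(0,0)$ or $(1,1)$. If there is none, then $e=f=0$. This gives the first formula.

Now start from a maximizer, and flip one unknown bit in each free pair whose bits agree. This raises a bit whose partner is 0, or lowers a bit whose partner is 1, so it never decreases $F_k$. In the resulting maximizer, the unknown bits set outside the collision are exactly $u_{hi}$ and $t_{hi}$. The collision, if there is one, has the value $(1,0)$ or $(0,1)$. This gives the second formula. ∎

***Proof of Lemma 6.*** For words $a,b$, define the unsigned truncated product

$$T_k(a,b)=\sum_{i+j\le k}a_ib_j2^{i+j}=\sum_{i\le k}a_i2^i\,(b\bmod 2^{k-i+1}).$$

It is nonnegative, congruent to $ab$ modulo $2^{k+1}$, and monotone under $\subseteq$ in each argument. Below, $\sigma$ ranges over $\{+,-\}$, $E$ ranges over `EVEN` and `ODD`, and $\wedge$ is bitwise AND. We write $Q^+,Q^-$ for `Qplus`, `Qminus`. We first establish four properties.

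**Property S1.** *Bit $k$ of `carries(a, b)` is 1 if and only if $T_k(a,b)\ge2^{k+1}$.*

An addition carries out of a position when both operand bits are 1, or when exactly one is 1 and the result bit is 0. So bit $k$ of `c` records whether any addition in the loop carries out of position $k$. The addends, each reduced modulo $2^{k+1}$, sum to $T_k(a,b)$. Therefore

$$T_k(a,b)=(ab\bmod2^{k+1})+2^{k+1}\nu,$$

where $\nu$ is the number of additions that carry out of position $k$. The property follows.

**Property S2.** *For all words $u,y$,*

$$F_k(u,y)=\sum_E\big(T_k(u,y^+\wedge E)-T_k(u,y^-\wedge E)\big).$$

For $0\le j<n$, expanding the middle sum gives

$$s_j(y)=\sum_{l\le j}(y_{l-1}-y_l)2^l=(y^+\bmod2^{j+1})-(y^-\bmod2^{j+1}). \tag{3}$$

Substitute (3) into (2), and split $y^+$ and $y^-$ by parity of position.

**Property S3.** *For every word $y$, every $j<n$, and both signs, $y^\sigma\bmod2^{j+1}\le2|s_j(y)|$.*

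Consider the nonzero digits $y_{l-1}-y_l$ with $l\le j$. If there are none, both sides vanish. Otherwise their signs alternate, because successive changes in a bit sequence go in opposite directions.

Let $X$ be the total weight $\sum 2^l$ of the digits that have the sign of the highest one, and let $Y$ be the total weight of the others. Match each digit counted in $Y$ with the next nonzero digit above it. This matching is injective, and the matched digit is counted in $X$ and has at least twice the weight. Hence $Y\le X/2$. By (3), $|s_j(y)|=X-Y\ge X/2$, and $y^\sigma\bmod2^{j+1}$ is either $X$ or $Y$.

**Property S4.** *Every $y\in\gamma(Q)$ satisfies $y^\sigma\subseteq Q^\sigma$. For each $\sigma$ and $E$, some $y\in\gamma(Q)$ satisfies $Q^\sigma\wedge E\subseteq y^\sigma$.*

Bit $j$ of $Q^+$ is set exactly when $Q$ permits $(y_{j-1},y_j)=(1,0)$. Bit $j$ of $Q^-$ is set exactly when $Q$ permits $(y_{j-1},y_j)=(0,1)$. This proves the first statement. For positions $j$ of one parity, the sets $\{j-1,j\}$ are disjoint. The permitted patterns can therefore all be imposed together, which proves the second.

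*Part 1.* By S1, $T_k(P.m,Q^\sigma\wedge E)\ge2^{k+1}$ for some $\sigma$ and $E$. Choose $y$ as in the second statement of S4. Monotonicity and S3 give

$$2^{k+1}\le T_k(P.m,y^\sigma)\le2\sum_{i\le k,\;P[i]=\mu}2^i\,|s_{k-i}(y)|.$$

For this fixed $y$, (2) is an affine function of the unknown bits of $x$. The last sum is exactly its maximum minus its minimum over $\gamma(P)$. So the spread is at least $2^k$.

*Part 2.* By S4, monotonicity, and S1, for all $\sigma$ and $E$,

$$0\le T_k(u,y^\sigma\wedge E)\le T_k(P.m,Q^\sigma\wedge E)<2^{k+1}.$$

Thus $T_k(u,y^\sigma\wedge E)$ equals $u\cdot(y^\sigma\wedge E)\bmod2^{k+1}$. A word multiplication computes this residue correctly because $k+1\le n$. By S2, `lift` returns $F_k(u,y)$. ∎

### B. Proof of the Multiplication Algorithm

***Proof of Theorem 7.*** Iteration $k$ reads and writes only bit $k$ of `eta`. We show that it leaves this bit set exactly when bit $k$ of $xy$ varies on $D$. By (1) and Observation 2, Lemma 3 with $G=F_k$ decides this question.

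**Property P1.** *The words computed in iteration $k$ are those of Lemma 5.*

By induction on $k$, after the updates we have $A[i]=P[k-i]$ and $B[i]=Q[k-i]$ for $i\le k$, and all higher trits are 0. The formulas for the six words follow. In particular, `e & (e - 1)` is nonzero exactly when there are at least two collisions.

**Property P2.** *If the early exit is taken, bit $k$ varies.*

The spread is at least $2^k$. This follows from Lemma 4, or from Lemma 6(1) applied to $(P,Q)$ or $(Q,P)$. The two orders have the same spread by the symmetry in (2). Now apply Lemma 3.

**Property P3.** *If the early exit is not taken, the last test sets `eta[k]` exactly when bit $k$ varies.*

The function $F_k$ is symmetric, and it is additive in each argument over words with disjoint bits. Hence

$$\Delta(u,t)=F_k(u,\,Q.v+t)+F_k(t,\,P.v).$$

Bit $k$ of both screens is 0. Since $Q.v+t\in\gamma(Q)$ and $P.v\in\gamma(P)$, Lemma 6(2) shows that `delta` computes $\Delta$. There is at most one collision, so Lemma 5 gives $lo=\min\Delta$ and $hi=\max\Delta$.

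The value $F_k(P.v,Q.v)$ is attained on $D$ and is congruent to $z$ modulo $2^k$. All values of $F_k$ on $D$ therefore have the same quotient by $2^k$ exactly when

$$0\le(z\bmod2^k)+lo\qquad\text{and}\qquad(z\bmod2^k)+hi<2^k.$$

By Lemma 3, this is the condition for bit $k$ to be constant, and the last test is its negation.

By P2 and P3, `eta` is the optimal mask. Since $z$ is one of the concrete products, it supplies the correct value of every constant bit.

The two screens cost $O(n)$ word operations. Each of the $n$ iterations performs a bounded number of operations on words and on signed integers of absolute value below $2^{n+4}$. Only a bounded number of variables is stored. ∎

***Proof of Corollary 8.*** Each $2n$-bit operation can be simulated by $O(1)$ word operations. For the unsigned product, extend both tnums with zeros and apply Theorem 7 at width $2n$.

For the signed product, fix the two sign bits in each of the at most four permitted ways. In each case, sign extension produces tnums that represent the extended operands exactly, so Theorem 7 applies. An output bit is constant overall exactly when it is constant, with the same value, in all the cases. ∎

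### C. Proofs for Sums

***Proof of Theorem 9.*** Fix $k$ and let $G=\sum_l\varepsilon_lF_k(x^{(l)},y^{(l)})$. This is congruent to the concrete result modulo $2^{k+1}$. Each unknown bit affects only one summand, so Lemma 3 applies to $G$. The summands vary independently, so their minima add, and so do their maxima.

Run the computations of Listing 2 on all $r$ pairs in step. If some pair takes the early exit at $k$, its spread is at least $2^k$. Then $\max G-\min G\ge2^k$, and bit $k$ varies.

Otherwise, as in P3, we obtain the exact extremes $lo_l\le0\le hi_l$ of $\Delta$ for each pair. When $\varepsilon_l=-1$, replace $(lo_l,hi_l)$ by $(-hi_l,-lo_l)$. Let $z=\sum_l\varepsilon_l(P_l.v)(Q_l.v)\bmod2^n$. By Lemma 3, bit $k$ is constant exactly when

$$0\le(z\bmod2^k)+\sum_l lo_l\qquad\text{and}\qquad(z\bmod2^k)+\sum_l hi_l<2^k.$$

In that case it equals $z_k$.

Both running sums are monotone, so we may stop when either leaves $[0,2^k)$. All integers then have $n+O(1)$ bits. The screens cost $O(rn)$ operations in total, and each position costs $O(r)$. ∎

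***Proof of Theorem 10.*** Suppose $\eta_k=1$. If some $P_l[k]=\mu$, flipping that input bit flips bit $k$ of the sum. Otherwise some $z^{(l)}$ differs from $z^{(0)}$ at bit $k$, and both are concrete sums. In either case bit $k$ varies.

Suppose $\eta_k=0$. Then bit $k$ of every $P_l.m$ is 0, and all the $z^{(l)}$ agree at bit $k$. So no addition $z^{(l-1)}+P_l.m$ carries into position $k$. Consequently,

$$(z^{(0)}\bmod2^k)+\sum_l(P_l.m\bmod2^k)=z^{(r)}\bmod2^k<2^k.$$

Any concrete sum has the form $z^{(0)}+\sum_l u^{(l)}$ with $u^{(l)}\subseteq P_l.m$. The residues of its terms modulo $2^k$ also total less than $2^k$, and bit $k$ of every $u^{(l)}$ is 0. Its bit $k$ therefore equals that of $z^{(0)}$. ∎

### D. Proof of Hardness for Three Factors

***Proof of Theorem 11.*** Two inputs whose results have different top bits form a certificate, so the problem is in NP.

We reduce from Independent Set: given a graph on vertices $1,\dots,N$ and an integer $1\le t\le N$, decide whether there are $t$ pairwise non-adjacent vertices. This is Clique on the complement graph, and it is NP-complete [13].

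*Step 1: a bilinear function.* For $a,b\in\{0,1\}^N$, let

$$g(a,b)=t-1-\sum_i a_i+\sum_{\text{edges }\{i,j\},\ i<j}a_ib_j+N\sum_i(a_i+b_i-2a_ib_i).$$

The last sum counts the positions where $a$ and $b$ differ. So if $a\ne b$, then $g\ge t-1-N+N\ge0$.

If $a=b$ is the indicator of a set $S$ that spans $d$ edges, then $g=t-1-|S|+d$. This is negative when $S$ is independent of size $t$. Conversely, if it is negative, deleting one endpoint of each spanned edge leaves an independent set of size at least $|S|-d\ge t$.

Hence $g$ takes a negative value exactly on yes-instances. It always takes the nonnegative value $g(0,0)=t-1$.

*Step 2: the operands.* Put $a_0=b_0=1$. Number the pairs $(i,j)\in\{0,\dots,N\}^2$ by $p=i+(N+1)j$, and let $\pi_p=a_ib_j$. Collecting terms gives integers $w_p$ such that

$$2g+1=\sum_p w_p\pi_p,\qquad W:=\sum_p|w_p|=O(N^2).$$

Let $L$ be the least integer with $2^{L-1}\ge W+1$, and let $n=L(N+1)^2$.

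Let $P$ have trit 1 at position 0, trit $\mu$ at the positions $Li$ for $1\le i\le N$, and 0 elsewhere. Define $Q$ in the same way, with $\mu$ at the positions $L(N+1)j$ for $1\le j\le N$. Name their unknown bits $a_i$ and $b_j$. Then $xy=\sum_q\pi_q2^{Lq}$. Finally, set

$$c=\sum_p w_p\,2^{\,n-L-Lp}\bmod2^n.$$

All exponents are nonnegative, and the construction takes polynomial time.

*Step 3: the top bit.* We have

$$cxy\equiv\sum_{p,q}w_p\pi_q\,2^{\,n-L+L(q-p)}\pmod{2^n}.$$

The terms with $q>p$ vanish modulo $2^n$. Those with $q=p$ sum to $2^{n-L}(2g+1)$. Those with $q<p$ have total absolute value at most $2^{n-L}W/(2^L-1)<2^{n-L}$. So $cxy$ is congruent to an integer

$$Z=2^{n-L}(2g+1+\delta),\qquad|\delta|<1.$$

Since $1\le|2g+1|\le W$, the integer $Z$ has the sign of $2g+1$, and $|Z|<2^{n-L}(W+1)\le2^{n-1}$. The top bit of $cxy\bmod2^n$ is therefore 1 exactly when $g<0$. By Step 1, this bit varies exactly on yes-instances. ∎
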